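# Optimal Dominant-Strategy Mechanisms for Optimization Problems with Congestion Effects

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study optimization problems with congestion effects in which each task belongs to an agent, whose admissible actions and costs for them are private. Fischer, Paccagnan and Vinci determined the optimal deterministic competitive ratio $\mathsf{CR}(c)$ of the online problem with resource cost $c$, and attained it by posting tolls. We ask how much better an *offline* mechanism can do, with all agents present from the start.

We show that it can do no better if it must be deterministic, give the agents dominant strategies when messages are public, and use messages of at most $2^{m^{1/4}}$ bits on $m$ resources. For every strictly convex $c$ with $c(x)/x\to\infty$ and finite $\mathsf{CR}(c)$, the optimal approximation ratio of such mechanisms is exactly $\mathsf{CR}(c)$. For deterministic obviously strategy-proof mechanisms, the same holds with unlimited communication and already for load balancing. For $c(x)=x^p$ with integer $p\ge2$, this ratio is at least $p^p$, whereas polynomial communication without incentive constraints achieves the Bell number $(\Theta(p/\log p))^p$.

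**2012 ACM Subject Classification** Theory of computation → Algorithmic mechanism design; Online algorithms; Communication complexity

**Keywords and phrases** Congestion, Dominant Strategies, Obvious Strategy-Proofness, Competitive Ratio, Posted Prices

## 1 Introduction

In an optimization problem with congestion effects, each task is given a set of resources, and each resource has a cost that grows with its number of users. Two benchmarks are well understood. Offline, the best polynomial-time approximation ratio for the cost $x^p$ is the Bell number $B_p$ [16, 18]. Online, Fischer, Paccagnan and Vinci [12] found the optimal deterministic competitive ratio $\mathsf{CR}(c)$ for strictly convex costs $c$. For $x^p$ it is at least $p^p$. The gap is large: at $p=5$ it is $52$ against at least $3125$.

The online algorithm of [12] has an advantage that the offline algorithms lack. It can be run by posting tolls and letting each agent choose, so it works when preferences are private. The authors conclude that their tolls are optimal among online interventions.

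Many planners, however, face private preferences without facing online arrivals. They can question all agents repeatedly, run auctions for contested resources, and postpone every decision to the end. Online lower bounds say nothing about such a planner, who could hope to approach the offline benchmark.

We prove that this hope fails for deterministic dominant-strategy mechanisms with public messages and limited communication. Dominant strategies cost exactly as much as not knowing the future, and a single pass of posted tolls is an optimal mechanism.

### Our contribution and techniques

Our results concern strictly convex costs with $c(x)/x\to\infty$ and finite $\mathsf{CR}(c)$. Agents may have arbitrary non-negative rational private costs for their actions.

- First, no deterministic dominant-strategy mechanism with public messages of at most $2^{m^{1/4}}$ bits has ratio below $\mathsf{CR}(c)$. Rounds and computation are unrestricted, and in each round one agent is exempt from the message bound.
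- Second, no deterministic obviously strategy-proof mechanism has ratio below $\mathsf{CR}(c)$, whatever its communication. This holds even for load balancing on identical resources, where an optimal allocation is easy to compute.
- Third, the tolls of [12] match both bounds. Dropping the incentive constraints, or allowing a random order of agents, brings the ratio for $x^p$ down to $(O(p/\log p))^p$.

The two lower bounds are the main contribution. The upper bounds adapt known arguments.

**Techniques.** We extract an arrival order from the mechanism itself. Dominance implies that each agent reaches a moment at which it becomes *closed*: barring ties, nothing the others say afterwards can change its action. We treat this moment as the agent's arrival, and play the online adversary against the resulting sequence.

The mechanism has two ways to resist. It can close many agents in one round, thereby seeing several phases of the instance together. It can also question the waiting agents until they can no longer play the part of later tasks. Since we want the exact ratio, we can afford to lose only a small fraction of the agents in either way.

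We show that either behavior lets an adversary herd many agents onto a few resources although they have cheap alternatives. The approximation ratio would then be unbounded. The first case uses an information-theoretic argument. The second uses the prices that the mechanism must guarantee in order to ask its questions.

### 1.1 Related work

**Online optimization and posted prices.** Online load balancing with polynomial costs was studied in [4, 7], and posted prices under production costs in [6, 14]. From [12] we take the quantity $\mathsf{CR}(c)$, the phase sizes of its hard instance, and its optimal tolls. Work on implementing online algorithms by prices, such as [8], turns online algorithms into mechanisms. We transfer a lower bound from online algorithms to offline mechanisms.

**Communication of dominant-strategy mechanisms.** We use the communication model of Dobzinski, Ron and Vondrák [10]. They prove an $m^{1-\varepsilon}$ lower bound for general combinatorial auctions by a reduction to simultaneous algorithms. Qiu [20] obtains further lower bounds, including for gross substitutes. For the weaker notion of ex-post truthfulness, a two-bidder separation from algorithms appears in [3].

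Our Lemma 2 is a version of the "semi-simultaneous" structure found in [10]. Hiding one relevant item among many, as in Lemma 6, follows [9, 1, 2]. In our setting the optimal mechanism is highly sequential, and the new task is to follow an arbitrary mechanism through all its rounds without losing a constant factor.

**Obvious strategy-proofness.** This notion is due to Li [15]. The phenomenon that only one move can postpone an agent's outcome also appears in the millipede games of Pycia and Troyan [19]. Connections with greedy algorithms in single-parameter domains are developed in [11]. Ron [21] shows that, in several auction domains, these mechanisms cannot beat selling all items as one bundle. We know of no earlier result that determines the optimal ratio of either class of mechanisms for congestion problems.

### Organization of the manuscript

Section 2 defines the model. Section 3 proves the lower bounds, and Section 4 matches them. Section 5 examines the assumptions. Auxiliary proofs are in the appendix.

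## 2 Problem formulation

There are $n$ agents and $m\ge2$ resources. Each resource $r$ has a public cost function $c_r$. An *action* is a non-empty set of resources; in the *load balancing domain*, only singletons are actions. An agent's private *type* $\theta$ consists of a non-empty family $\mathcal A_\theta$ of admissible actions and private costs $b_\theta:\mathcal A_\theta\to\mathbb Q_{\ge0}$. An allocation $a=(a_1,\dots,a_n)$ of admissible actions has total cost

$$C(a)=\sum_j b_{\theta_j}(a_j)+\sum_r c_r(|a|_r),$$

where $|a|_r$ is the *congestion* of $r$, its number of users. Zero private costs give the objective of [12], whose optimal competitive ratio is

$$\mathsf{CR}(c)=\sup_{y\ge0,\ x_0,\dots,x_y\in\mathbb N}\ \frac{\sum_{i=0}^y \frac{c(i)}{x_i}\prod_{k=1}^i\frac{x_k}{x_k+1}+c(y+1)\prod_{k=1}^y\frac{x_k}{x_k+1}}{\sum_{i=0}^y \frac{c(x_i)}{x_i}\prod_{k=1}^i\frac{x_k}{x_k+1}}.\tag{1}$$

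We call $c$ *regular* if $c(0)=0<c(1)$, $c$ is strictly convex, $c(x)/x\to\infty$, and $\mathsf{CR}(c)<\infty$. Polynomials of degree at least two with non-negative coefficients and no constant term are regular.

**Mechanisms.** A deterministic mechanism runs in rounds. In each round, a set of agents determined by the transcript speak simultaneously, and their messages become public. Each type has a prescribed strategy. On every profile of types, the mechanism terminates with an admissible allocation and a non-negative *charge* for each agent.

An agent's *disutility* is its private cost plus its charge, and is infinite for an inadmissible action. The charge includes both latency and tax. Since latencies are determined by the allocation, choosing taxes is equivalent to choosing charges.

The mechanism is *dominant-strategy* if every prescribed strategy is optimal against all strategies of the others. Its *approximation ratio* is the supremum, over profiles, of its total cost divided by the optimum.

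A mechanism is *sequential* if one agent speaks in each round. Sequential dominant-strategy mechanisms implement the same outcomes as obviously strategy-proof ones; see [5] and [21, Section 2].

A type is *short* if its private costs are multiples of $2^{-m}$ in $[0,1]$. A mechanism is *succinct* if, after each transcript, all agents but at most one send at most $2^{m^{1/4}}$ bits whenever their types are short. Every sequential mechanism is succinct.

**Transcripts.** We view transcripts as nodes of a tree, and delete the nodes that no profile reaches. Let $D_j(h)$ be the set of types consistent with the messages of agent $j$ up to node $h$. The profiles reaching $h$ are exactly those in $\prod_jD_j(h)$. We use dominance only through the following property.

> **(D)** Suppose the paths to leaves $v,v'$ first differ in a round in which only the message of $j$ differs. Then every $\theta\in D_j(v)$ has disutility at $v$ no larger than at $v'$.

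Indeed, the other agents can head for $v$ or $v'$ according to that message. In particular, when the other types are fixed, no type gains by imitating another.

## 3 Lower Bound on Approximation Ratio

▶ **Theorem 1.** *Let $c$ be regular and $\lambda<\mathsf{CR}(c)$. For infinitely many $m$ there is $n=O(m)$ such that every deterministic succinct dominant-strategy mechanism for $n$ agents and $m$ resources of cost $c$ has approximation ratio greater than $\lambda$. The same holds for deterministic sequential dominant-strategy mechanisms in the load balancing domain.*

We call the two assertions the *general case* and the *load balancing case*, and prove them together.

### 3.1 When an action becomes irrevocable

Fix an agent $j$. A leaf *branches off* from $h$ if its path first leaves the path to $h$ in a round in which only the message of $j$ differs. For an action $a$, define:

- $P_h(a)$, the infimum of the charge of $j$ over leaves below $h$ at which $j$ receives $a$;
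- $Q_h(a)$, the same infimum over leaves that branch off from $h$;
- $F_h(a)=\min\{P_h(a),Q_h(a)\}$.

An empty infimum is $+\infty$. The value $F_h(a)$ is finite, as one sees by giving $j$ the sole action $a$ and the others any types consistent with $h$.

For any function $F$ on actions, write $F(\theta)=\min_{a\in\mathcal A_\theta}(b_\theta(a)+F(a))$, and call the minimizers the *$F$-favorites* of $\theta$.

A type $\theta\in D_j(h)$ is *open* at $h$ if $P_h\le Q_h$ on all actions and some $P_h$-favorite $a$ of $\theta$ has $P_h(a)<Q_h(a)$. Otherwise it is *closed*. Let $O_j(h)$ be the set of open types. An *outcome of $\theta$ below $h$* is a leaf $v$ below $h$ with $\theta\in D_j(v)$.

▶ **Lemma 2.** *In a dominant-strategy mechanism:*

*(a) Every outcome of $\theta$ below $h$ has disutility at most $Q_h(\theta)$. If $P_h(\theta)<Q_h(\theta)$, then $\theta\in D_j(h)$.*

*(b) The sets $O_j(h)$ decrease along every path. All types are open at the root, and none is open at a leaf.*

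*(c) Given a node and the next messages of the other agents, at most one message of $j$ leads to a node at which $j$ has an open type.*

*(d) If $\theta$ is closed at $h$, every outcome of $\theta$ below $h$ gives it an $F_h$-favorite and disutility $F_h(\theta)$.*

*(e) Fix types of the other agents consistent with $h$. Let $T(a)$ be the charge of $j$ against these types when its sole action is $a$, with private cost zero. If $\theta$ is closed at $h$, every outcome of $\theta$ below $h$ gives it a $T$-favorite.*

In (e), $T$ is computed from one profile, but the conclusion covers all outcomes below $h$. Thus a closed agent with a unique $T$-favorite keeps its action when we change the other types consistently with $h$.

**Proof.** (a) The first claim is (D). For the second, suppose $\theta\notin D_j(h)$. Against types consistent with $h$, it reaches a leaf that branches off from $h$. Its disutility there is at least $Q_h(\theta)$ by definition, and at most $P_h(\theta)$ by (D).

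(b) Let $\theta$ be open at a child $h'$ of $h$, as witnessed by a favorite $a$. Then $P_h\le P_{h'}\le Q_{h'}\le Q_h$, so $P_h(a)<Q_h(a)$. Take a $P_h$-favorite $a'$. If $P_h(a')<Q_h(a')$, then $\theta$ is open at $h$. Otherwise $P_{h'}(a')=P_h(a')$, and

$$b_\theta(a)+P_h(a)\le P_{h'}(\theta)\le b_\theta(a')+P_{h'}(a')=P_h(\theta).$$

Hence $a$ is a $P_h$-favorite, and again $\theta$ is open at $h$. At the root $Q_h\equiv\infty$. At a leaf $P_h$ is infinite on all actions but one, whereas $F_h$ is finite, so $P_h\le Q_h$ fails.

(c) Two such children $h',h''$ would satisfy $P_{h'}\le Q_{h'}\le P_{h''}\le Q_{h''}\le P_{h'}$. Then $P_{h'}=Q_{h'}$, and no type is open at $h'$.

(d) An outcome with action $a$ has disutility at least $b_\theta(a)+P_h(a)\ge b_\theta(a)+F_h(a)\ge F_h(\theta)$. It suffices to bound the disutility above by $F_h(\theta)$. If $Q_h(\theta)\le P_h(\theta)$, this follows from (a).

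Otherwise a $P_h$-favorite $a$ has $P_h(a)<Q_h(a)$. Since $\theta$ is closed, some action $a'$ has $Q_h(a')<P_h(a')$. For $\eta>0$, choose a type $\theta'$ with actions $a,a'$ and private costs $b'$ such that

$$0<\big(b'(a')+Q_h(a')\big)-\big(b'(a)+P_h(a)\big)<\eta .$$

By (a), $\theta'\in D_j(h)$ and its disutility below $h$ is at most $b'(a')+Q_h(a')$. It therefore never receives $a'$, and always receives $a$ at a charge below $P_h(a)+\eta$. Since $\theta$ can imitate $\theta'$, its disutility is at most $P_h(\theta)+\eta$. Let $\eta\to0$.

(e) Let $a$ be the action at an outcome of $\theta$ below $h$. The proof of (d) gives $b_\theta(a)+P_h(a)=F_h(\theta)$, so $a$ is a $P_h$-favorite. Consider the type with sole action $a$ and private cost zero. If it is not in $D_j(h)$, then (D) gives $T(a)\le P_h(a)$. If it is in $D_j(h)$, it is closed, since otherwise $\theta$ would be open. Then (d) gives the same inequality.

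Thus $b_\theta(a)+T(a)\le F_h(\theta)$. On the other hand, against the fixed types, $\theta$ has disutility $F_h(\theta)$ and gains nothing by imitation. Hence $F_h(\theta)\le T(\theta)$. ◀

### 3.2 Resources and random types

- *Phase sizes.* Fix $y,x_0,\dots,x_y$ for which the fraction in (1) exceeds $\lambda$. For a large integer $s$, put $N=N_0=s^2\prod_i(x_i+1)$ and $N_{i+1}=N_ix_i/(x_i+1)$. The fraction equals $C_{\rm on}/C_{\rm off}$, where

$$C_{\rm on}=\sum_{i=0}^y(N_i-N_{i+1})c(i)+N_{y+1}c(y+1),\qquad C_{\rm off}=\sum_{i=0}^y(N_i-N_{i+1})c(x_i).$$

- *Constants and agents.* Choose a small $\delta\le1/(32(y+1))$, set $\gamma=\delta^2$ and $\varepsilon=\delta^5$, and then choose a large integer $\Lambda$. Put
$$n=\left\lceil\frac{N_1+\dots+N_{y+1}}{1-8(y+1)\delta}\right\rceil,$$
so that $N/2\le n\le2(y+1)N$.

- *Resources.* There are $w$ *columns* of $N$ resources each, so $m=wN$. We take $w=2s$ in the general case and $w=1$ in the load balancing case. A *box* is specified by one subset of each column, called a *side*. It consists of the actions that take one resource from each side. An *$i$-box* has all sides of size $N_i$.

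Asymptotic notation refers to $s\to\infty$ with the constants fixed, and is uniform over mechanisms, nodes and boxes. For the rest of this section we assume, for a contradiction, that $s$ is large and that a mechanism as in Theorem 1 has ratio at most $\lambda$.

For an $i$-box $B$ with $i\le y$, we define a distribution $\mu_i(B)$ on types by drawing a list of actions.

- *Load balancing case.* The list consists of $M_i=\Lambda^{y+1-i}$ independent uniform elements of $B$.
- *General case.* For each of the first $s$ columns, draw a *pool*: a sequence of $u_i=\Lambda^{y+1-i}\lceil s^{3/2}\rceil$ independent uniform elements of its side. Then draw $M_i=\Lambda^{2s(y+1-i)}$ independent *rows*. A row has a uniform *pointer* into each pool, and the elements pointed to form its *head*. It also has two independent *tails*, each a uniform choice of one element from each of the last $s$ sides. The row contributes two entries to the list: its head joined with each tail.

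Each entry receives an independent private cost, uniform among the multiples of $2^{-m}$ in $[0,\delta]$. An action listed more than once keeps its smallest cost. All these types are short. A type *hits* a family of actions if it has an admissible action in the family.

The next two lemmas are proved in Appendix A.

▶ **Lemma 3.** *Let $B$ be an $i$-box.*

*(a) Under $\mu_i(B)$, each entry is uniform in $B$. For any fixed real-valued $F$, with probability $1-o(1)$ all entries have distinct values of private cost plus $F$.*

*(b) Let $i<y$ and let $B'\subseteq B$ be an $(i+1)$-box. A family hit with probability at least $\gamma/3$ under $\mu_{i+1}(B')$ is hit with probability at least $1-\gamma/2$ under $\mu_i(B)$.*

*(c) Draw $n$ independent samples from $\mu_i(B)$. With probability $1-o(1)$, every box inside $B$ whose sides have size at least $\delta N$ is missed by fewer than $\delta n$ samples.*

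▶ **Lemma 4.** *Fix $\zeta>0$. Consider at most $2n$ subsets of the $0$-box, each of density at least $\zeta^w$. There is a set $H$ of $o(m)$ resources such that each subset has a member with at least $w/2$ resources in $H$.*

Taking $y=2x-1$ and all $x_i=x$ in (1) gives $c(2x)\le2e^2\mathsf{CR}(c)\,c(x)$. Hence there are constants $K$ and $d$ such that

$$c(x+x')\le K\big(c(x)+c(x')\big),\qquad c(x)\le Kx^d.\tag{2}$$

Call a node *light* if some profile reaching it, its *witness*, has optimal cost at most $K_0m$. The constant $K_0$ is fixed in Section 3.4.

▶ **Lemma 5.** *One cannot randomly replace some of the types in a witness so that both of the following hold.*

*(i) Each replaced agent $j$ has an admissible action $g_j$ of private cost at most $4$. The $g_j$ belong to a collection of at most $n$ independent random actions, one per agent, each containing any given resource with probability $O(1/N)$.*

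*(ii) The mechanism puts expected total congestion $\Omega(m)$ on a possibly random set $H$ of $o(m)$ resources.*

**Proof.** The congestion that the collection in (i) puts on a resource is a sum of independent indicators with bounded mean. Its moments are therefore bounded. Give $g_j$ to the replaced agents, and keep the optimal actions of the witness for the rest. By (2), the expected optimum is $O(m)$.

For every fixed $k\ge1$, convexity gives $C(a)\ge\frac{c(k)}k\big(\sum_{r\in H}|a|_r-k|H|\big)$. Since $c(k)/k\to\infty$, (ii) makes the expected cost of the mechanism $\omega(m)$. This contradicts the ratio $\lambda$. ◀

### 3.3 Two restrictions on the mechanism

The first restriction will prevent many agents from closing together. Fix $\mu=\mu_i(B)$. Let $O_j^z(h)$ be the set of types that are open at $h$ and send $z$ in the next round. Silent agents send the empty message. Agent $j$ is *exposed* at $h$ if

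$$\mu\big(D_j(h)\setminus O_j^z(h)\big)\ge\varepsilon\quad\text{for every message }z.$$

▶ **Lemma 6.** *At a light node $h$, fewer than $\delta n$ agents are exposed.*

**Proof.** Suppose otherwise. Let $J$ consist of the exposed agents, omitting the agent exempt from the message bound in the general case, and the speaker in the load balancing case. Then $|J|\ge\delta n-1$. Write $M=M_i$ and $u=u_i$.

We draw correlated types for the agents in $J$, each with marginal law $\mu$. A drawn type replaces the witness type whenever it lies in $D_j(h)$. The resulting profile reaches $h$, and we show that it contradicts Lemma 5.

**Load balancing case.** Draw a common list of $M-1$ independent uniform elements of $B$, and let $H$ be the set of their resources. Agent $j$ inserts a fresh uniform element $g_j$ at a uniform position and draws fresh private costs. Its list has the required law and is independent of that position.

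Since $j$ is silent and exposed, its type is closed at $h$ with probability at least $\varepsilon$. It then receives an $F_h$-favorite. The minimizing entry is unique with probability $1-o(1)$, and in that event it is the inserted one with conditional probability $1/M\le1/2$. So $j$ receives a resource of $H$ with probability at least $\varepsilon/2-o(1)$, a contradiction.

**General case.** Draw $G=\lceil16/\varepsilon^2\rceil$ independent *templates*. A template consists of one uniform tail and, for each of the first $s$ sides, a sequence of $u-1$ independent uniform elements. Let $H$ be the set of all resources in the templates. Then $|H|\le Gsu=o(m)$, since $m=\Theta(s^3)$.

Each $j\in J$ independently and uniformly chooses a template, all its pointers, a *special row* $\kappa_j$, and an index $e_j\in\{1,2\}$. In each pool, the position pointed to by the special row receives a fresh uniform element. The other positions are filled, in order, from the template. Tail $e_j$ of the special row is the template's tail. All other tails and all private costs are fresh.

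The agent's pools, pointers, tails and costs have the law that defines $\mu$, and are independent of $(\kappa_j,e_j)$. Let $g_j$ be the entry of the special row with the fresh tail. The $g_j$ are independent and uniform in $B$, so condition (i) of Lemma 5 holds.

Except with probability $M2^su^{-s/2}=o(1)$, no other row shares more than $s/2$ pointers with the special row. In that event, *every entry other than $g_j$ has at least $s/2$ resources in $H$*. We show in three steps that $j$ often receives such an entry.

*Step 1: agents close with constant probability.* Let $Y_j$ record whether the drawn type lies in $D_j(h)$ and, if so, whether it is open and which message it sends. By succinctness, $Y_j$ has entropy $O(2^s)$. The vector $Y=(Y_j)_{j\in J}$ determines the next node $h'$. If $h$ is a leaf, put $h'=h$.

Call $j$ *caught* if its drawn type is closed at $h$, or is open at $h$ but sends a message other than the one, if any, singled out by Lemma 2(c). This event is determined by $Y$, and a caught agent is closed at $h'$.

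Given the templates, the drawn types are independent. The conditional law $\nu$ of each is an average of $G$ independent random measures with mean $\mu$. Thus $\operatorname{Var}\nu(A)\le\mu(A)/G$ for every set $A$ of types. The sets $O_j^z(h)$ are disjoint, so

$$\mathbb E\sup_z\big|\nu(O_j^z(h))-\mu(O_j^z(h))\big|\le G^{-1/2}.$$

The same bound holds for the single set $D_j(h)$. The singled-out message depends only on the other agents. Therefore

$$\Pr[j\text{ is caught}]\ge\mathbb E\inf_z\nu\big(D_j(h)\setminus O^z_j(h)\big)\ge\varepsilon-2G^{-1/2}\ge\varepsilon/2 .$$

*Step 2: the round reveals almost nothing about the special tails.* Let $U$ collect the templates without their tails, together with all agents' template choices, pools, pointers and indices $\kappa_j$. The *content* of a row is its two tails and two private costs. Let $V_j$ be the content of the special row of $j$, and let $V=(V_j,e_j)_{j\in J}$.

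Given $U$, the $M$ contents of agent $j$ are independent and uniform. Their mutual informations with $Y_j$ therefore sum to $O(2^s)$. These $M$ numbers depend only on the pools and pointers of $j$, given which $\kappa_j$ is uniform. Hence $I(Y_j;V_j\mid U)=O(2^s/M)$.

Given $(U,V)$, the $Y_j$ are independent, and the law of $Y_j$ depends only on $(U,V_j)$. Subadditivity of entropy gives

$$I(Y;V\mid U)\le\sum_{j\in J}I(Y_j;V_j\mid U)=O(n2^s/M)=o(1).$$

By Pinsker's inequality, the law of $(U,V,Y)$ is within total variation $o(1)$ of the law under which $V$ and $Y$ are conditionally independent given $U$.

*Step 3: caught agents often miss $g_j$.* Compare the two entries of the special row by private cost plus $F_{h'}$. Under the conditionally independent law, given $(U,Y)$, they tie with probability $o(1)$, and $e_j$ is uniform and independent of $V_j$. So entry $e_j$ is strictly better with probability $1/2-o(1)$.

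Under the true law, therefore, with probability at least $\varepsilon/4-o(1)$, agent $j$ is caught and $g_j$ is not a minimizing entry. By Lemma 2(d), it then receives another entry. The expected congestion on $H$ is at least $|J|(\varepsilon/4-o(1))s/2=\Omega(m)$, contradicting Lemma 5. ◀

The second restriction says that most agents who are still open can be reused in the next phase.

▶ **Lemma 7.** *Let $i<y$, let $B'$ be an $(i+1)$-box inside an $i$-box $B$, and put $\mu=\mu_i(B)$ and $\mu'=\mu_{i+1}(B')$. At a light node $h$, fewer than $\delta n$ agents satisfy both $\mu(O_j(h))\ge\gamma$ and $\mu'(O_j(h))<1-2\gamma$.*

**Proof.** Consider such an agent, and write $P=P_h$ and $Q=Q_h$. It has open types, so $P\le Q$ and $P$ is finite. Let $X=\{a:P(a)<Q(a)\}$.

Let $\tau$ be the least number such that $P\le\tau$ on at least a $1-\gamma$ fraction of $B'$. Then $P\ge\tau$ on at least a $\gamma$ fraction of $B'$. Define

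$$Z=\{a\in B'\setminus X: P(a)\le\tau+1\}.$$

Suppose a $\mu'$-type misses $Z$ and its first entry has $P\le\tau$. Then $P(\theta)\le\tau+1$, and each of its actions either lies in $X$ or has $Q>\tau+1$. Hence $P(\theta)<Q(\theta)$, and the type is open by Lemma 2(a). Since $\mu'(O_j(h))<1-2\gamma$, a $\mu'$-type must hit $Z$ with probability greater than $\gamma$.

Any single action is hit with probability at most $2M_{i+1}/|B'|=o(1)$. Sorting $Z$ by $P$, we can therefore split it into a lower part $Z^-$ and an upper part $Z^+$, each hit with probability at least $\gamma/3$. Let $\tau'$ be the maximum of $P$ on $Z^-$.

By Lemma 3(b), a $\mu$-type is open and hits $Z^-$ with probability at least $\gamma/2$. Such a type has a favorite in

$$A=\{a\in B\cap X:P(a)\le\tau'+1\}.$$

By Lemma 3(a) and a union bound over entries, $A$ and $Z^+$ have density $\Omega(1/M_i)$ in $B$ and $B'$, respectively. Both thus have density at least $\zeta^w$ in the $0$-box, for a constant $\zeta>0$.

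Suppose there are at least $\delta n$ such agents. Lemma 4 gives a set $H$ of $o(m)$ resources and, for each of these agents $j$, actions $a_j\in A$ and $f_j\in Z^+$ that each have at least $w/2$ resources in $H$. Draw $g_j$ independently and uniformly from $\{a\in B':P(a)\ge\tau\}$. It contains any given resource with probability at most $1/(\gamma N_{i+1})$.

Replace the witness type of $j$ by the type $\theta$ with actions $a_j,f_j,g_j$ and private costs $0,2,4$, keeping the smaller cost if $g_j$ repeats an action. We have

$$P(a_j)\le P(f_j)+1\le P(g_j)+2\qquad\text{and}\qquad P(a_j)<Q(a_j).$$

Hence $P(\theta)<Q(\theta)$, and the new profile reaches $h$. By Lemma 2(a), the disutility of $j$ is at most

$$2+Q(f_j)=2+P(f_j)<4+P(g_j).$$

So $j$ receives $a_j$ or $f_j$. The congestion on $H$ is at least $\delta nw/2=\Omega(m)$, contradicting Lemma 5. ◀

### 3.4 Proof of Theorem 1

We build a profile in phases $i=0,\dots,y$. Phase $i$ starts with a node $h_i$, an $i$-box $B_i$, and a set $W_i$ of *waiting* agents. Writing $\mu_i=\mu_i(B_i)$, we maintain

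$$|W_i|\ge n-\sum_{k<i}(N_{k+1}+8\delta n),\qquad \mu_i(O_j(h_i))\ge1-2\gamma\quad\text{for }j\in W_i.\tag{3}$$

For $i\ge1$ we also have a current profile that reaches $h_i$. Initially $h_0$ is the root and all agents wait.

**One phase.** Draw an independent sample from $\mu_i$ for each of the $n$ agents. A waiting agent *joins* the phase if its sample is open at $h_i$, and the sample then becomes its type. The other agents keep their types. In phase $0$ everyone joins. The new profile reaches $h_i$; its path from $h_i$ to a leaf is the *run*.

A joined agent is *generic* if it has a unique $T$-favorite, where $T$ is defined from the new profile as in Lemma 2(e). It is *unlucky* if it is open at some node $h$ of the run with $\mu_i(O_j(h))<2\gamma$.

For each agent $j$ not exposed at $h$, fix a message $z_j(h)$ such that $\mu_i(D_j(h)\setminus O_j^{z_j(h)}(h))<\varepsilon$. Call $j$ *steady* at $h$ if it has joined, is not exposed at $h$, and satisfies $\mu_i(D_j(h)\cap O_j(h_i))\ge\gamma$. Among the agents steady at $h$:

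- $S(h)$ counts those whose next message is not $z_j(h)$;
- $S'(h)$, for $h\ne h_i$, counts those that are closed at $h$ but open at its parent.

We claim that the following hold simultaneously with positive probability.

1. The samples satisfy Lemma 3(c). The congestions $f_{i,r}$ of their first entries satisfy $\sum_rf_{i,r}^{2d}\le K_1m$, where $K_1$ does not depend on $\delta$.
2. At most $\delta n$ waiting agents fail to join, and at most $\delta n$ joined agents are not generic.
3. At most $\delta n$ agents are unlucky.
4. We have $S(h),S'(h)\le\delta n$ throughout the run.

For item 1, each $f_{i,r}$ is binomial with mean at most $n/N_y$, which is bounded independently of $\delta$. By Markov's inequality, a suitable $K_1$ makes the failure probability at most $1/10+o(1)$.

For item 2, use (3) and Markov's inequality. The function $T$ is independent of the agent's own sample, so Lemma 3(a) applies. The failure probability is at most $2\delta+o(1)$.

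For item 3, fix the samples of all agents but $j$. By Lemma 2(b,c), the nodes at which $j$ can be open during the run lie on a single path, along which $O_j$ decreases. To be unlucky, its sample must belong to the first set $O_j(h)$ on this path of measure below $2\gamma$. Thus $j$ is unlucky with probability at most $2\gamma$, and item 3 fails with probability at most $2\delta$.

For item 4, condition on the set of joined agents and on the run visiting $h$. The types of the joined agents are then independent, with laws $\mu_i$ conditioned on $D_j(h)\cap O_j(h_i)$. So $S(h)$ is a sum of independent indicators, each of probability at most $\varepsilon/\gamma=\delta^3$. Its conditional second moment is at most $1+\delta^3n$ times its conditional mean.

Each agent contributes to $S$ at most once along the run, because afterwards $\mu_i(D_j)<\varepsilon$. Summing over the nodes of the run,

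$$\Pr\big[\max_hS(h)>\delta n\big]\le\frac{\mathbb E\sum_hS(h)^2}{\delta^2n^2}\le\frac{(1+\delta^3n)n}{\delta^2n^2}=\delta+o(1).$$

The same argument applies to $S'$, since an agent closes only once. The total failure probability is at most $1/10+6\delta+o(1)<1$, proving the claim. Fix samples that satisfy items 1–4.

Giving every agent the first entry of its current type costs $O(m)$, by (2) and item 1 for the phases so far. We choose $K_0$ accordingly, so every node of the run is light.

By (3) and the choice of $n$, we have $|W_i|\ge N_{i+1}+8\delta n$. Hence at least $N_{i+1}$ agents are generic. They are all open at $h_i$ and closed at the leaf. Let $h_{i+1}$ be the first node of the run at which at least $N_{i+1}$ generic agents are closed.

Select exactly $N_{i+1}$ of these closed agents as the *tasks of phase $i$*. We never change their types again, and all later profiles reach $h_{i+1}$. By Lemma 2(e), their actions are now fixed. To obtain $B_{i+1}$, keep in each side of $B_i$ the $N_{i+1}$ resources most congested by the tasks of phases $0,\dots,i$.

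**Restoring (3).** If $i<y$, let $W_{i+1}$ consist of the generic agents that are not unlucky, are open at $h_{i+1}$, and satisfy $\mu_{i+1}(O_j(h_{i+1}))\ge1-2\gamma$. Let $h$ be the parent of $h_{i+1}$. We count the agents lost from $W_i$.

Items 2 and 3 account for at most $3\delta n$ agents. Fewer than $N_{i+1}$ generic agents are closed at $h$. By Lemma 6, at most $2\delta n$ agents are exposed at $h$ or $h_{i+1}$.

Consider any other waiting agent that is closed at $h_{i+1}$. It is open at $h$ with $\mu_i(O_j(h))\ge2\gamma$, so it is steady at $h$. If it does not send $z_j(h)$, it is counted by $S(h)$. If it does, then $D_j(h_{i+1})\cap O_j(h_i)$ contains $O_j^{z_j(h)}(h)$, which has measure at least $2\gamma-\varepsilon\ge\gamma$. It is then counted by $S'(h_{i+1})$. These cases account for at most $2\delta n$ agents.

By Lemma 7, at most $\delta n$ of the remaining agents fail the last condition defining $W_{i+1}$. The total loss is at most $N_{i+1}+8\delta n$, as required.

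**Cost of the mechanism.** Consider the final profile and one column, and count only the tasks. We show by induction that the phases before $k$ put total congestion at least $kN_k$ on the side of $B_k$.

This is trivial for $k=0$. If it holds for $k$, that side carries at least $kN_k+N_{k+1}$ after phase $k$. If some removed resource has congestion at least $k+1$, so does every kept resource. Otherwise the removed resources carry at most $k(N_k-N_{k+1})$. In both cases the kept resources carry at least $(k+1)N_{k+1}$.

The tasks of phases $k,\dots,y$ all use the side of $B_k$. Hence the final congestions $L_r$ in the column satisfy

$$\sum_r(L_r-k)_+\ge N_{k+1}+\dots+N_{y+1}\qquad\text{for every integer }k\ge0.$$

Equality holds for the congestion vector whose cost defines $C_{\rm on}$. By convexity, $c$ is a non-negative combination of the functions $x\mapsto(x-k)_+$. The mechanism therefore has total cost at least $wC_{\rm on}$.

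**Cost of the optimum.** Give capacity $x_i$ to every resource removed in phase $i$. In each column these capacities sum to $N_{i+1}$. We assign the tasks of phase $i$ to these resources one at a time.

While more than $\delta(n+x_iN)$ tasks are unassigned, every column has at least $\delta N$ such resources with spare capacity. They form a box inside $B_i$. By item 1, some unassigned task has an action in this box, and we assign it that action.

After doing this for all phases, at most $K_2\delta N$ agents are unassigned, including those that never became tasks. Here $K_2$ does not depend on $\delta$. Give them their first entries. These touch at most $K_2\delta m$ resources, and a touched resource $r$ has congestion at most $\max_ix_i+\sum_if_{i,r}$.

Apply Cauchy–Schwarz, (2) and item 1 to the touched resources, and note that private costs total at most $\delta n$. The optimum is at most $wC_{\rm off}+K_3\sqrt\delta\,m$, with $K_3$ independent of $\delta$. The approximation ratio is therefore at least

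$$\frac{C_{\rm on}/N}{C_{\rm off}/N+K_3\sqrt\delta}.$$

Neither $C_{\rm on}/N$ nor $C_{\rm off}/N$ depends on $s$ or $\delta$. For sufficiently small $\delta$ the ratio exceeds $\lambda$, a contradiction. ◀

## 4 Optimal Approximation Ratio via Posted Tolls

To match Theorem 1, we check that the tolls of [12] tolerate private costs. We use their Lemma 6 in the following form.

▶ **Lemma 8** ([12]). *For every regular $c$ there is a non-negative, non-decreasing function $\hat\ell$ such that, for all integers $x,y\ge0$,*

$$c(y)-\sum_{k=1}^y\hat\ell(k)+x\,\hat\ell(y+1)\le\mathsf{CR}(c)\,c(x).$$

The *posted-toll mechanism* visits the agents once, in a fixed order. A resource $r$ already chosen by $y$ agents is offered at charge $\hat\ell_r(y+1)$. The current agent names an action minimizing its private cost plus its total charge. Later messages do not affect its disutility, so this strategy is dominant. The mechanism is sequential and uses $nm$ bits.

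▶ **Theorem 9.** *Let $\mathcal C$ be a class of regular cost functions. Over instances of all sizes with costs in $\mathcal C$, the optimal approximation ratio is $\sup_{c\in\mathcal C}\mathsf{CR}(c)$ for each of the following classes:*

- *deterministic succinct dominant-strategy mechanisms;*
- *deterministic obviously strategy-proof mechanisms;*
- *deterministic obviously strategy-proof mechanisms in the load balancing domain.*

*The posted-toll mechanism attains it in each case.*

**Proof.** The lower bounds follow from Theorem 1. Let $a$ be the posted-toll allocation and $a^*$ an optimal one, with congestions $y_r$ and $x_r$. Each agent weakly preferred $a_j$ to $a_j^*$, and the charges never decrease. Summing over agents,

$$\sum_jb_{\theta_j}(a_j)+\sum_r\sum_{k=1}^{y_r}\hat\ell_r(k)\le\sum_jb_{\theta_j}(a^*_j)+\sum_rx_r\hat\ell_r(y_r+1).$$

Adding Lemma 8 for every resource gives $C(a)\le\sum_jb_{\theta_j}(a_j^*)+\sum_r\mathsf{CR}(c_r)c_r(x_r)$. Since $\mathsf{CR}(c_r)\ge1$, the claim follows. ◀

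## 5 Beyond Deterministic Dominant Strategies

Some restriction on simultaneous messages is necessary. If all agents report their types at once, the Vickrey–Clarke–Groves mechanism is dominant-strategy and has ratio $1$. For load balancing it even uses polynomial communication. In that domain, the whole factor $\mathsf{CR}(c)$ is the price of making dominance obvious.

The incentive constraints are also necessary, and so is determinism when the degree is large. Recall that $\mathsf{CR}(x^p)\ge p^p$ [12, Corollary 3]. The following propositions, proved in Appendix B, concern $c(x)=x^p$ with integer $p\ge2$. The first adapts the rounding of [16, 18]. The second uses a restart halfway through the sequence, as in Molinaro [17].

▶ **Proposition 10.** *Without incentive constraints, a deterministic protocol achieves ratio $B_p$, the $p$-th Bell number, with communication polynomial in $n$, $m$, $p$ and the bit length of a private cost.*

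▶ **Proposition 11.** *Posting suitable tolls to the agents in uniformly random order achieves ratio $(O(p/\log p))^p$ in expectation. For each order, the mechanism is sequential and dominant-strategy.*

For large $p$, deterministic dominant-strategy mechanisms with polynomial communication thus lose a factor $(\Omega(\log p))^p$, against both algorithms and randomized mechanisms.

Our lower bound uses public messages, through property (D). It also uses dominance for arbitrarily large private costs, in Lemma 2(d). We do not know whether it extends to private channels, to ex-post truthful mechanisms, or to a bounded range of private costs.

## A Missing Proofs from Section 3

**Proof of Lemma 3.** (a) Uniformity holds by construction. Two given entries tie with probability at most $2^{-m}/\delta$. There are $O(M_i^2)=2^{o(m)}$ pairs.

(b) Choose $L$ with $(1-\gamma/3)^L\le\gamma/4$. It suffices to show that, except with probability $\gamma/4$, a $\mu_i(B)$-list contains $L$ independent $\mu_{i+1}(B')$-lists. Each side of $B'$ is at least half of the corresponding side of $B$.

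In the load balancing case, at least $M_i/4\ge LM_{i+1}$ entries lie in $B'$, except with probability $e^{-\Lambda/16}\le\gamma/4$. Both inequalities hold for large $\Lambda$. Given their positions, these entries are independent and uniform in $B'$.

In the general case, with probability $1-o(1)$, every pool has at least $u_i/4\ge Lu_{i+1}$ positions holding elements of the side of $B'$. From these positions form $L$ disjoint groups of size $u_{i+1}$, in order of position. Assign a row to group $k$ if all its pointers fall in the $k$-th groups and both its tails lie in the sides of $B'$. This has probability at least $(4\Lambda)^{-s}$.

Since $M_i=\Lambda^{2s}M_{i+1}$ and $\Lambda\ge8$, every group receives at least $M_{i+1}$ rows with probability $1-o(1)$. Given the groups and the assignment of rows, the first $M_{i+1}$ rows of each group form independent $\mu_{i+1}(B')$-lists.

(c) We claim that a sample misses a fixed box with sides of size at least $\delta N$ with probability at most $e^{-\delta\Lambda w}$. In the load balancing case, the probability is at most $(1-\delta)^\Lambda$.

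In the general case, every pool has at least a $\delta/2$ fraction of its positions in the relevant side, except with probability $se^{-\delta u_i/8}$. Given such pools, the first entry of each row lies in the box independently with probability at least $(\delta^2/2)^s$. For $\Lambda\ge2/\delta$, the miss probability is thus at most $se^{-\delta u_i/8}+e^{-2^s}$. As $u_i\ge s^{3/2}$, this proves the claim for large $s$.

There are at most $2^m$ boxes and $2^n$ sets of samples, and $m\le2wn$. The failure probability is at most $2^{m+n}e^{-\delta^2\Lambda wn}\le(8e^{-\delta^2\Lambda})^{wn}$, which is $o(1)$ for $\Lambda\ge3/\delta^2$. ◀

**Proof of Lemma 4.** We choose a member of each subset one column at a time. For a given subset, let $\rho$ be its density among the completions of the choices made so far. Call a resource in the next column *good* if choosing it leaves density at least $\rho/2$. The densities left by the good resources sum to at least $\rho N/2$.

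If fewer than $\sqrt N$ resources are good, choose one that leaves density at least $\rho\sqrt N/2$. All other subsets have at least $\sqrt N$ good resources. Some set of at most $\lceil\sqrt N\ln(4n)\rceil$ resources contains a good one for each of them, since that many random draws fail for a given subset with probability at most $1/(4n)$. Add this set to $H$, and choose a good resource from it for each of these subsets.

In total $|H|=O(w\sqrt N\log N)=o(m)$. Suppose the first case occurs $k$ times for some subset. Densities never exceed $1$, so $\zeta^w2^{-w}N^{k/2}\le1$. For large $N$ this gives $k<w/2$. ◀

## B Missing Proofs from Section 5

**Proof of Proposition 10.** Consider the following linear program. Each agent $j$ has a probability distribution $\xi_j$ on its admissible actions, and each resource $r$ has a distribution $\eta_r$ on $\{0,\dots,n\}$. The mean of $\eta_r$ must equal $\sum_j\Pr_{a\sim\xi_j}[r\in a]$. The objective is

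$$\sum_j\mathbb E_{a\sim\xi_j}b_{\theta_j}(a)+\sum_r\mathbb E_{k\sim\eta_r}k^p .$$

Its minimum is at most the optimal total cost. The dual has $n+2m$ variables. To separate over it, we need only ask each agent for an action minimizing its private cost plus given resource prices. The ellipsoid method [13] therefore finds an optimal solution of polynomial support with polynomial communication.

Draw the actions independently from the $\xi_j$. A sum of independent indicators with mean $x$ has $k$-th factorial moment at most $x^k$. Its $p$-th moment is thus at most $\phi(x)=\sum_{k=1}^p\left\{{p\atop k}\right\}x^k$, where the coefficients are Stirling numbers of the second kind.

The function $\phi$ is convex on $[0,\infty)$, and $\phi(k)\le B_pk^p$ at non-negative integers. By Jensen's inequality, the expected total cost is at most $B_p$ times the value of the program. The protocol returns the best allocation in the support, which is public. ◀

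**Proof of Proposition 11.** Split the random order into two halves of size at most $\lceil n/2\rceil$, and serve each half as if the resources were initially empty. Write $\Delta(y)=(y+1)^p-y^p$. In a half of size $k$, offer the $t$-th agent each resource at charge $\alpha_t\Delta(y_r)$. Here $y_r$ is the current congestion from this half, and $\alpha_t=(1+2p/n)^{k-t}$. For $1\le t\le k$ we have $1\le\alpha_t\le e^p$.

Fix an optimal allocation, with total private cost $b^*$ and congestions $x_r$. Let $\Phi_t$ be the private cost of the first $t$ agents of the half, plus $\alpha_t\sum_ry_r^p$ evaluated after their choices. Given the earlier agents of this half, the $t$-th is uniform among at least $n/2$ agents. It could choose its optimal action, so the conditional expectation of $\Phi_t-\Phi_{t-1}$ is at most

$$\frac2n\Big(b^*+\alpha_t\sum_r\big(x_r\Delta(y_r)-p\,y_r^p\big)\Big).$$

For $y\ge1$ we have $\Delta(y)\le y^p(e^{p/y}-1)$. Hence $x\Delta(y)-py^p$ can be positive only if $x\ge1$ and

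$$y\le \frac p{\ln(1+p/x)}\le\frac{xp}{\ln(1+p)} .$$

In that case it is at most $xp(y+1)^{p-1}\le\beta x^p$, where $\beta=p\,(1+p/\ln(1+p))^{p-1}$.

Summing over $t$, each half on its own has expected cost $\mathbb E\,\Phi_k\le2e^p\beta$ times the optimum. Since $(y+y')^p\le2^{p-1}(y^p+y'^p)$, the overall ratio is at most $2^{p+1}e^p\beta=(O(p/\log p))^p$. Each agent speaks once and its charge is then fixed, so its strategy is dominant. ◀
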